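# EXACT SUBDIFFERENTIAL FORMULAS FOR PHASE RETRIEVAL WITH GENERAL MEASUREMENT OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the limiting subdifferential of the amplitude error $\frac12\|\,|Tu|-\psi\|^2$, where $T$ is any bounded linear operator from a separable Hilbert space into $L^2$ of a $\sigma$-finite measure and $\psi$ is nonnegative and square integrable. For finite families of unitary operators, Burke and Luke identified this subdifferential with the weak closure of the directions toward the projections. For nonatomic measures we show that their formula holds at $u$ if and only if $T$ has finite nonzero rank on no subset of $\{Tu=0,\ \psi>0\}$. This covers finite apertures, coded diffraction, and ptychography with unpixelated detectors. For nonatomic measures we also characterize the operators for which the formula holds for all closed pointwise constraints, and we prove an exact chain rule for locally Lipschitz integrands of quadratic growth when the range of $T$ has a Lusin property. For phase diversity with polynomial aberrations, the sum rule is exact for all such integrands if and only if no two aberrations differ by an affine function.

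**Key words.** phase retrieval, least squares, limiting subdifferential, integral functionals, extreme points, Lusin property

**AMS subject classifications.** 49J52, 49J53, 46A55, 78A45

## 1. Introduction.

An optical detector records the modulus of a field and loses its phase. Phase retrieval is the task of recovering the field from several such records; see [12] for the physical background. In the model of Burke and Luke [3], the unknown is $u\in L^2(\mathbb R^2;\mathbb C)$, the settings of the instrument are unitary operators $\mathcal F_0,\dots,\mathcal F_M$, and the data are amplitudes $\psi_m\ge0$. The error to be minimized is

$$J(u)=\sum_{m=0}^M\frac{\beta_m}{2}\operatorname{dist}^2(u;\mathbb Q_m),\qquad \mathbb Q_m=\{u:|\mathcal F_mu|=\psi_m\text{ a.e.}\},\quad\beta_m>0. \tag{1}$$

For data in $L^1\cap L^\infty$ that vanish at infinity, their main theorem [3, Theorem 3.1] states that

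$$\partial J(u)=\sum_{m=0}^M\beta_m\,\mathrm{cl}^*\big(u-\Pi_{\mathbb Q_m}(u)\big). \tag{2}$$

Here $\partial$ is the limiting subdifferential, $\Pi$ is the metric projection, and $\mathrm{cl}^*$ is the weak closure. The formula identifies averaged projection methods as subgradient methods.

Apertures, masks, and detectors of finite size destroy unitarity, so we work with a general forward model. Let $\mathcal H$ be a separable real Hilbert space, let $(\Omega,\mathcal A,\mu)$ be a complete $\sigma$-finite measure space, and write $L^2=L^2(\Omega;\mathbb R^d)$, identifying $\mathbb C$ with $\mathbb R^2$. For a nonzero bounded linear operator $T:\mathcal H\to L^2$ and $\psi\in L^2(\Omega;\mathbb R_+)$, set

$$J(u)=\tfrac12\big\|\,|Tu|-\psi\big\|^2 . \tag{3}$$

The error (1) is the case in which $\Omega$ consists of $M+1$ copies of $\mathbb R^2$ with measures $\beta_m\,dx$, and $Tu=(\mathcal F_mu)_m$.

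Much is known about a single integral functional on a whole Lebesgue space. The equality of its limiting and Clarke subdifferentials for Lipschitz integrands and Lebesgue measure appears in [6, Theorem 3.5.18] and [3, Theorem 4.2]. Giner [9] treated non-Lipschitz integrands, Giner and Penot [10] gave exact formulas under regularity hypotheses, and Mehlitz and Wachsmuth [13] studied pointwise defined sets. Evgeniev [8] recently obtained exact interchange rules for the Clarke subdifferential. For functionals $u\mapsto\int f(x,u)\,d\mu$ on a Banach space, upper estimates and sequential formulas are given in [7, 15].

To carry an exact formula through $T$ one needs equality in the chain rule. The standard criteria ask for a regular outer function or a surjective inner map [5, 14]. Neither is available for (1) when $M\ge1$. The operator $T$ is then not surjective, and the regularity asserted in [3, Theorem 3.1] and used there to sum over $m$ does not hold (Remark 3.4). Thus even (2) requires a new argument.

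We give that argument and determine how far the formula extends. Theorem 3.1 computes $\partial J(u)$ for every $T$, $\psi$, and $u$. For nonatomic $\mu$ it gives a necessary and sufficient condition, at each point, for the analogue of (2). Theorem 3.2 is the corresponding global characterization for closed pointwise constraints and semiconcave integrands.

Section 2 contains the convex geometry behind these two theorems, and section 3 contains their statements and proofs. In section 4 we drop semiconcavity. There a Lusin property of the range of $T$ gives an exact chain rule for nonatomic $\mu$, and we decide exactly when the resulting sum rule holds for phase diversity with polynomial aberrations.

## 2. Geometric approaches.

### 2.1. Measurable multifunctions and projections.

Subsets of $\Omega$ are understood to be measurable. We write $(\cdot,\cdot)$ for the inner product of $\mathbb R^d$ and $\mathbb B$ for its closed unit ball. We put $\operatorname{sgn}y=y/|y|$, with $\operatorname{sgn}0=0$. For $F:\Omega\rightrightarrows\mathbb R^d$, let $\mathcal S(F)$ be the set of selections of $F$ that belong to $L^2$. We use two standard facts [4], [16, chapter 14].

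- **(M1)** A multifunction into a Euclidean space with nonempty values and product measurable graph has a measurable selection.
- **(M2)** Let $F$ be measurable with nonempty compact values and $F(x)\subset k(x)\mathbb B$, where $k$ is square integrable. Then $\mathcal S(\operatorname{conv}F)$ is convex and weakly compact, with support function $w\mapsto\int\max_{y\in F(x)}(y,w(x))\,d\mu$. If $\mu$ is nonatomic, then $\mathrm{cl}^*\mathcal S(F)=\mathcal S(\operatorname{conv}F)$.

The last assertion is a form of Lyapunov's theorem. Indeed, by Carathéodory's theorem and (M1), any $v\in\mathcal S(\operatorname{conv}F)$ is a measurable convex combination of some $v_0,\dots,v_d\in\mathcal S(F)$. Lyapunov's theorem gives a partition $(E_i)$ such that $\sum_i1_{E_i}v_i-v$ is orthogonal to finitely many prescribed elements of $L^2$.

Let $C:\Omega\rightrightarrows\mathbb R^d$ be closed-valued and measurable, with some $a_0\in\mathcal S(C)$. For $v\in L^2$, the multifunction $\Pi_{C(\cdot)}(v(\cdot))$ is measurable and bounded by $2|v|+|a_0|$. Pointwise minimization and (M1) give

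$$\operatorname{dist}^2(v;\mathcal S(C))=\int\operatorname{dist}^2(v(x);C(x))\,d\mu,\qquad \Pi_{\mathcal S(C)}(v)=\mathcal S\big(\Pi_{C(\cdot)}(v(\cdot))\big). \tag{4}$$

In particular, (3) equals $\frac12\operatorname{dist}^2(Tu;\mathbb Q(\psi))$, where $\mathbb Q(\psi)=\{v\in L^2:|v|=\psi\text{ a.e.}\}$.

### 2.2. Extreme points.

Let $L^2(E)$ be the subspace of functions that vanish off $E$. The *rank of $T$ on $E$* is

$$\operatorname{rk}(E)=\dim T^*L^2(E)=\operatorname{rank}(1_ET).$$

The sets of rank zero are closed under countable unions, so there is an essentially largest one. Deleting it from $\Omega$ changes our functionals only by constants. **From now on we assume that $\operatorname{rk}(E)\ge1$ whenever $\mu(E)>0$.**

**DEFINITION 2.1** (diffuse operators). The operator $T$ is *diffuse* if, for every $z\in L^2$, the space
$$V_z=\{T^*(\alpha z):\alpha\in L^\infty(\Omega;\mathbb R)\}$$
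is either $\{0\}$ or infinite-dimensional.

The next lemma adapts the perturbation argument in Lindenstrauss's proof of Lyapunov's theorem [11]. We write $\operatorname{ext}K$ for the set of extreme points of $K$.

**LEMMA 2.2** (density of extreme points). *Let $K\subset\mathcal H$ be nonempty, convex, and weakly compact. Suppose that for each $q\in K\setminus\operatorname{ext}K$ there is a symmetric convex set $W$ with infinite-dimensional span such that $q+W\subset K$. Then $\mathrm{cl}^*\operatorname{ext}K=K$.*

*Proof.* Fix $p\in K$ and $h_1,\dots,h_N\in\mathcal H$. By the Krein–Milman theorem, the set
$$K'=\{q\in K:\langle q-p,h_i\rangle=0,\ i=1,\dots,N\}$$
has an extreme point $q$. Suppose that $q\notin\operatorname{ext}K$, and take $W$ as in the hypothesis. Its span is $\bigcup_{t>0}tW$, so $W$ contains some $w\ne0$ orthogonal to every $h_i$. Then $q\pm w\in K'$, a contradiction. Hence every weak neighborhood of $p$ meets $\operatorname{ext}K$. ∎

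For $\rho\in L^2(\Omega;\mathbb R_+)$, define the symmetric, convex, weakly compact set
$$K_\rho=T^*\mathcal S(\rho\mathbb B).$$
The span of $\mathcal S(\rho\mathbb B)$ is dense in $L^2(\{\rho>0\})$. Therefore

$$\operatorname{span}K_\rho\ \text{ is dense in }\ T^*L^2(\{\rho>0\}). \tag{5}$$

Let $q=T^*v$ and $q'=T^*v'$ be distinct, with $v,v'\in\mathcal S(\rho\mathbb B)$. Since $\mathbb B$ is strictly convex, $\sigma=\rho-\frac12|v+v'|$ is positive wherever $v\neq v'$. Thus

$$\tfrac12(q+q')+K_\sigma\subset K_\rho,\qquad 0\le\sigma\le\rho,\qquad\sigma\ne0. \tag{6}$$

**PROPOSITION 2.3** (images of sets of selections).

(i) *If $T$ is diffuse and $F$ is convex-valued and satisfies the hypotheses of* (M2), *then $T^*\mathcal S(F)$ is the weak closure of its extreme points.*

(ii) *For any $T$, the set $K_\rho$ is the weak closure of its extreme points if and only if $\operatorname{rk}(E)=\infty$ for every $E\subset\{\rho>0\}$ of positive measure.*

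*Proof.* (i) A nonextreme point $q$ is the midpoint of distinct points $T^*v$ and $T^*v'$ with $v,v'\in\mathcal S(F)$. Put $z=(v-v')/2$ and $W=\{T^*(\alpha z):|\alpha|\le1\}$. Then $q+W\subset T^*\mathcal S(F)$. The span $V_z$ of $W$ contains $T^*z\ne0$, so it is infinite-dimensional. Lemma 2.2 applies.

(ii) Sufficiency follows from (5), (6), and Lemma 2.2 with $W=K_\sigma$.

For necessity, suppose that $E_0\subset\{\rho>0\}$ has positive measure and that $V=T^*L^2(E_0)$ is finite-dimensional. Note that $V\ne\{0\}$. The subsets $E$ of $\{\rho>0\}$ with $T^*L^2(E)\subset V$ are closed under countable unions. Let $E$ be an essentially largest one. Put $\rho_1=1_E\rho$ and $\rho_2=\rho-\rho_1$, so that $K_\rho=K_{\rho_1}+K_{\rho_2}$.

By (5), $K_{\rho_1}$ spans $V$. Its boundary $\Gamma$ relative to $V$ is therefore compact and does not contain $0$. If $q_1\in K_{\rho_1}\setminus\Gamma$ and $q_2\in K_{\rho_2}$, then $q_1+q_2$ is not extreme in $K_\rho$. Since $\Gamma+K_{\rho_2}$ is weakly compact, it follows that
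$$\mathrm{cl}^*\operatorname{ext}K_\rho\subset\Gamma+K_{\rho_2}.$$

Let $\pi$ be the orthogonal projection onto $V^\perp$. Choose $q\in K_{\rho_2}$ such that $\pi q$ is extreme in $\pi K_{\rho_2}$. Since $q\in K_\rho$, it suffices to show that $q\notin\Gamma+K_{\rho_2}$.

Suppose otherwise. Then there is $q'\in K_{\rho_2}$ with $q'\ne q$ and $\pi q'=\pi q$. Applying (6) to $\rho_2$ gives a nonzero $\sigma$ with $0\le\sigma\le\rho_2$ and $\pi q+\pi K_\sigma\subset\pi K_{\rho_2}$. As $K_\sigma$ is symmetric, extremality forces $K_\sigma\subset V$. By (5), $T^*L^2(\{\sigma>0\})\subset V$. But $\{\sigma>0\}$ is a subset of $\{\rho>0\}\setminus E$ of positive measure, contrary to the choice of $E$. ∎

### 2.3. Application to wavefront reconstruction: Measurement operators.

Let $\mathcal Fg(\xi)=\int e^{-2\pi i\xi\cdot x}g(x)\,dx$ be the Fourier transform on $\mathbb R^n$. Let $(S,\nu)$ be a $\sigma$-finite measure space, and let $p:S\times\mathbb R^n\to\mathbb C$ be measurable. Assume that $x\mapsto\int|p(s,x)|^2d\nu(s)$ is essentially bounded and that, for almost every $s$, the function $p(s,\cdot)$ is not zero almost everywhere. For any $\Omega\subset S\times\mathbb R^n$ of positive product measure, we call

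$$(Tu)(s,\xi)=\mathcal F\big(p(s,\cdot)u\big)(\xi),\qquad(s,\xi)\in\Omega,\quad u\in L^2(\mathbb R^n;\mathbb C), \tag{7}$$

a *masked Fourier operator*. The masks $p(s,\cdot)$ may be apertures, coded patterns, or translates of a ptychographic probe. The set $\Omega$ describes the detector.

**PROPOSITION 2.4** (examples of diffuse operators). *The operator $T$ is diffuse in each of the following cases:*

(i) *$\mu$ is nonatomic and $T$ has dense range;*

(ii) *$T$ is a masked Fourier operator;*

(iii) *$\Omega$ is a countable disjoint union of sets $\Omega_m$, and each $1_{\Omega_m}T:\mathcal H\to L^2(\Omega_m)$ is diffuse.*

*Proof.* (i) The operator $T^*$ is injective, and $\{\alpha z:\alpha\in L^\infty\}$ is infinite-dimensional when $z\ne0$.

(ii) Let $z\ne0$ and $E=\{z\ne0\}$. Since $T^*$ is complex linear, $V_z+iV_z$ is dense in $T^*L^2(E)$. It is therefore enough to prove that $\operatorname{rk}(E)=\infty$.

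Let $S_0$ be the set of $s$ for which the section $E_s$ has positive Lebesgue measure. Then $\nu(S_0)>0$. Hence $\omega(x)=\int_{S_0}|p(s,x)|^2d\nu(s)$ is positive on a bounded set $X$ of positive measure.

Suppose that $u\in L^2(X)$ and $1_ETu=0$. For almost every $s\in S_0$, the function $\mathcal F(p(s,\cdot)u)$ is real analytic and vanishes almost everywhere on $E_s$, so $p(s,\cdot)u=0$. Integration gives $\int\omega|u|^2dx=0$, and so $u=0$. Thus $1_ET$ is injective on the infinite-dimensional space $L^2(X)$.

(iii) The space $V_z$ contains every $V_{1_{\Omega_m}z}$, and it is zero if all of these are zero. ∎

## 3. Nonsmooth analysis.

### 3.1. Least squares.

Let $\phi$ be locally Lipschitz on $\mathcal H$. Its *regular subdifferential* $\widehat\partial\phi(u)$ consists of those $\zeta$ for which
$$\phi(u+h)-\phi(u)\ge\langle\zeta,h\rangle-o(\|h\|).$$
Its *limiting subdifferential* $\partial\phi(u)$ consists of the weak limits of sequences $\zeta_j\in\widehat\partial\phi(u_j)$ with $u_j\to u$. This is the subdifferential used in [3]; see Remark 3.13 there. The Clarke subdifferential is denoted by $\overline\partial\phi(u)$.

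For the error (3), define
$$Z(u)=\{x:Tu(x)=0,\ \psi(x)>0\},\qquad\mathcal R=\{h\in\mathcal H:\mu(Z(h))=0\}.$$
The projections of $Tu$ onto $\mathbb Q(\psi)$ have arbitrary phase on $Z(u)$. We single out those whose phase there is that of some $Th$:
$$p_{u,h}=\psi\operatorname{sgn}Tu+1_{Z(u)}\,\psi\operatorname{sgn}Th,\qquad h\in\mathcal R.$$

**THEOREM 3.1** (projections and subdifferentials). *Let $\psi\in L^2(\Omega;\mathbb R_+)$, let $J$ be given by* (3), *and let $u\in\mathcal H$.*

(i) *The set $\widehat\partial J(u)$ is nonempty if and only if $u\in\mathcal R$. In that case $J$ is Fréchet differentiable at $u$.*

(ii) *One always has*
$$\partial J(u)=\mathrm{cl}^*\{T^*(Tu-p_{u,h}):h\in\mathcal R\}=\mathrm{cl}^*\operatorname{ext}\overline\partial J(u). \tag{8}$$

(iii) *The equality $\partial J(u)=\overline\partial J(u)$ holds if and only if*
$$\operatorname{rk}(E)=\infty\quad\text{for every }E\subset Z(u)\text{ with }\mu(E)>0. \tag{9}$$
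*Condition* (9) *implies*
$$\partial J(u)=\mathrm{cl}^*\,T^*\big(Tu-\Pi_{\mathbb Q(\psi)}(Tu)\big). \tag{10}$$
*If $\mu$ is nonatomic, then* (9) *and* (10) *are equivalent.*

To treat other constraints and misfits, call $f:\Omega\times\mathbb R^d\to\mathbb R$ *admissible* if it is measurable in $x$, if $f(\cdot,0)\in L^1$, and if

$$|f(x,y)-f(x,y')|\le\big(k(x)+c|y|+c|y'|\big)\,|y-y'| \tag{11}$$

for some $k\in L^2(\Omega;\mathbb R_+)$ and $c\ge0$. Call $f$ *semiconcave* if there is a constant $\lambda$ such that $\frac\lambda2|\cdot|^2-f(x,\cdot)$ is convex for every $x$. Subdifferentials of $f$ are taken in $y$. Set
$$J_f(u)=\int f(x,Tu(x))\,d\mu,\qquad\mathcal D_f(u)=T^*\mathcal S\big(\overline\partial f(\cdot,Tu(\cdot))\big).$$
By (11), $J_f$ is Lipschitz on bounded sets.

**THEOREM 3.2** (general pointwise constraints). *If $\mu$ is nonatomic, the following are equivalent.*

(a) *$T$ is diffuse.*

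(b) *$\partial J_f(u)=\overline\partial J_f(u)=\mathcal D_f(u)$ for every semiconcave admissible $f$ and every $u$.*

(c) *For every closed-valued measurable $C$ with $\mathcal S(C)\ne\emptyset$ and every $u$,*
$$\partial\big(\tfrac12\operatorname{dist}^2(T\,\cdot\,;\mathcal S(C))\big)(u)=\mathrm{cl}^*\,T^*\big(Tu-\Pi_{\mathcal S(C)}(Tu)\big). \tag{12}$$

**COROLLARY 3.3** (imaging models). *Formulas* (10) *and* (12) *hold everywhere for masked Fourier operators. They also hold for any finite family of bounded operators with dense range in $L^2(\mathbb R^n;\mathbb C)$, taken together as one operator $T$. In particular,* (2) *holds for all nonnegative $\psi_m\in L^2$. It remains true for any nonempty sets $\mathbb Q_m=\{u:\mathcal F_mu(x)\in C_m(x)\text{ a.e.}\}$ with $C_m$ closed-valued and measurable.*

The proofs are given in section 3.3.

*Remark* 3.4 (regularity). In [3], regularity is defined by $\partial J(u)=\widehat\partial J(u)\ne\emptyset$ and is asserted at every point. By Theorem 3.1(i), it fails at $u=0$ whenever $\psi\ne0$. What is true for (1) is the weaker property $\partial J=\overline\partial J$.

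That property does not give an exact sum rule. For $T=I$ on $L^2(\mathbb R^2;\mathbb C)$, both $G(u)=\int\psi|u|$ and $-G$ have it, by convexity and Theorem 3.2, respectively. Their sum is zero, while $\partial G(0)+\partial(-G)(0)\ne\{0\}$.

### 3.2. Subdifferentials of integral functionals.

We use the following facts about locally Lipschitz functions on $\mathcal H$; see [5] and [14, chapters 1–3].

- **(F1)** The set $\partial\phi(u)$ is nonempty and weakly compact, and $\overline\partial\phi(u)=\mathrm{cl}^*\operatorname{conv}\partial\phi(u)$.
- **(F2)** Adding a $C^1$ function translates each of the three subdifferentials by its gradient. Moreover, $\overline\partial(-\phi)=-\overline\partial\phi$. For convex $\phi$, all three equal the subdifferential of convex analysis.
- **(F3)** If $\phi_1+\phi_2$ has a local minimum at $u$ and $\gamma>0$, then there are $u_i$ with $\|u_i-u\|\le\gamma$ and $\zeta_i\in\widehat\partial\phi_i(u_i)$ such that $\|\zeta_1+\zeta_2\|\le\gamma$. This is the fuzzy sum rule [14, Theorem 2.33].

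By Milman's theorem [17, Theorem 3.25], a weakly compact set contains the extreme points of its closed convex hull. Hence (F1) gives

$$\mathrm{cl}^*\operatorname{ext}\overline\partial\phi(u)\subset\partial\phi(u). \tag{13}$$

If $G$ is continuous and convex, then

$$-\zeta\in\widehat\partial(-G)(u)\quad\Longrightarrow\quad\partial G(u)=\{\zeta\}. \tag{14}$$

Indeed, each $\eta\in\partial G(u)$ then satisfies $\langle\eta,h\rangle\le G(u+h)-G(u)\le\langle\zeta,h\rangle+o(\|h\|)$.

For admissible $f$ and $v\in L^2$, the multifunction $\partial f(\cdot,v(\cdot))$ is measurable [16, Theorem 14.56] and bounded by $k+2c|v|$. Its convex hull is $\overline\partial f(\cdot,v(\cdot))$. Thus (M2) applies, and $\mathcal D_f(u)$ is convex and weakly compact. The next lemma is classical in substance [5, section 2.7].

**LEMMA 3.5** (upper estimate). *For admissible $f$ one has $\overline\partial J_f(u)\subset\mathcal D_f(u)$. Equality holds if $f$ is convex in $y$ or semiconcave.*

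*Proof.* Fix $h$. Choose $u_j\to u$ and $t_j\downarrow0$ whose difference quotients converge to the Clarke derivative $J_f^\circ(u;h)$. Along a subsequence, $Tu_j$ converges almost everywhere and is dominated in $L^2$. By (11) and Fatou's lemma,
$$J_f^\circ(u;h)\le\int f^\circ(x,Tu(x);Th(x))\,d\mu.$$
By (M2), the right side is the support function of $\mathcal D_f(u)$ at $h$. This proves the inclusion.

If $f$ is convex in $y$, both Clarke derivatives are ordinary directional derivatives, and dominated convergence gives equality. If $f$ is semiconcave, apply the convex case to $\frac\lambda2|y|^2-f$ and use (F2). ∎

### 3.3. Application to wavefront reconstruction.

*Proof of Theorem* 3.1. Write
$$J(u)=\tfrac12\|Tu\|^2+\tfrac12\|\psi\|^2-G(u),\qquad G(u)=\int\psi\,|Tu|\,d\mu.$$
Put $\rho=1_{Z(u)}\psi$ and $g(u)=T^*(Tu-\psi\operatorname{sgn}Tu)$. By Lemma 3.5 and (F2),

$$\partial G(u)=T^*(\psi\operatorname{sgn}Tu)+K_\rho,\qquad\overline\partial J(u)=g(u)-K_\rho. \tag{15}$$

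(i) If $\widehat\partial J(u)\ne\emptyset$, then $K_\rho=\{0\}$ by (14). By (5), $\operatorname{rk}(Z(u))=0$, and so $u\in\mathcal R$.

Conversely, let $u\in\mathcal R$ and $\zeta=T^*(\psi\operatorname{sgn}Tu)$. Take $u_j\to u$ and $\zeta_j\in\partial G(u_j)$. Then $\zeta_j=T^*v_j$, where $|v_j|\le\psi$ and $v_j=\psi\operatorname{sgn}Tu_j$ wherever $Tu_j\ne0$. Dominated convergence, applied along subsequences on which $Tu_j\to Tu$ almost everywhere, shows that $\zeta_j\to\zeta$ in norm. By convexity,
$$0\le G(u_j)-G(u)-\langle\zeta,u_j-u\rangle\le\|\zeta_j-\zeta\|\,\|u_j-u\|.$$
Hence $G$ is Fréchet differentiable at $u$, and $\widehat\partial J(u)=\{g(u)\}$. Since $\partial J(0)\ne\emptyset$, we also see that $\mathcal R\neq\emptyset$.

(ii) Let $Y=\{T^*(Tu-p_{u,h}):h\in\mathcal R\}$. By (i), each element of $\partial J(u)$ is a weak limit of vectors $g(u_j)$ with $u_j\in\mathcal R$ and $u_j\to u$. Dominated convergence gives
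$$\psi\operatorname{sgn}Tu_j-p_{u,u_j}=1_{\Omega\setminus Z(u)}\,\psi\,(\operatorname{sgn}Tu_j-\operatorname{sgn}Tu)\to0\quad\text{in }L^2.$$
Thus $\partial J(u)\subset\mathrm{cl}^*Y$.

Now let $h\in\mathcal R$. For $v\in\mathcal S(\rho\mathbb B)$ we have $\langle T^*v,h\rangle\le\int\rho|Th|\,d\mu$. Since $Th\ne0$ almost everywhere on $Z(u)$, equality holds exactly when $v=\rho\operatorname{sgn}Th$. So $T^*(\rho\operatorname{sgn}Th)$ is the unique maximizer of $\langle\cdot,h\rangle$ on $K_\rho$, and it is an extreme point. By (15), $Y\subset\operatorname{ext}\overline\partial J(u)$. Together with (13), this yields
$$\partial J(u)\subset\mathrm{cl}^*Y\subset\mathrm{cl}^*\operatorname{ext}\overline\partial J(u)\subset\partial J(u).$$

(iii) By (8) and (15), $\partial J(u)=g(u)-\mathrm{cl}^*\operatorname{ext}K_\rho$. The first assertion is now Proposition 2.3(ii). By (4) and (15),
$$Y\subset T^*\big(Tu-\Pi_{\mathbb Q(\psi)}(Tu)\big)\subset\overline\partial J(u),$$
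so (9) implies (10). If $\mu$ is nonatomic, (M2) shows that the right side of (10) always equals $\overline\partial J(u)$. This gives the converse. ∎

*Proof of Theorem* 3.2. (a)⇒(b). By Lemma 3.5, $\overline\partial J_f(u)=\mathcal D_f(u)$. By Proposition 2.3(i), this set is the weak closure of its extreme points. By (13), it equals $\partial J_f(u)$.

(b)⇒(c). Take $a_0\in\mathcal S(C)$. The integrand $f(x,y)=\frac12\operatorname{dist}^2(y;C(x))$ is admissible with $k=|a_0|$ and $c=1$. Following Asplund [2], write
$$\tfrac12|y|^2-f(x,y)=\max_{a\in C(x)}\big\{(a,y)-\tfrac12|a|^2\big\}.$$
This function is convex, and its subdifferential is $\operatorname{conv}\Pi_{C(x)}(y)$. Hence $f$ is semiconcave and $\overline\partial f(x,y)=y-\operatorname{conv}\Pi_{C(x)}(y)$. By (4) and (M2), $\mathcal D_f(u)$ is the right side of (12).

(c)⇒(a). Suppose that $0<\dim V_z<\infty$, and take $C(x)=\{z(x),-z(x)\}$. The functional in (12) is
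$$\tfrac12\|Tu\|^2+\tfrac12\|z\|^2-G(u),\qquad G(u)=\int|(z,Tu)|\,d\mu.$$
Here $G$ is the support function of $K=\{T^*(\alpha z):|\alpha|\le1\}$, a symmetric compact convex set that spans $V_z$. By (M2), the right side of (12) at $u=0$ is $K$, and so it contains $0$.

For any $u'$, the set $\partial G(u')$ consists of the maximizers of $\langle\cdot,u'\rangle$ on $K$. By (14), every regular subgradient of $-G$ is therefore an extreme point of $-K=K$, and it lies on the boundary of $K$ relative to $V_z$. That boundary is compact and omits $0$. Hence the left side of (12) at $u=0$ does not contain $0$. ∎

*Proof of Corollary* 3.3. The measures involved are nonatomic, and the operators are diffuse by Proposition 2.4. Theorem 3.2 gives (12), of which (10) is a special case. For unitary $\mathcal F_m$ we have $\Pi_{\mathbb Q_m}=\mathcal F_m^*\Pi_{\mathcal S(C_m)}\mathcal F_m$, and therefore
$$T^*\big(Tu-\Pi_{\mathcal S(C)}(Tu)\big)=\sum_m\beta_m\big(u-\Pi_{\mathbb Q_m}(u)\big).$$
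The weak closure of a finite sum of bounded sets is the sum of their weak closures, which proves (2). ∎

## 4. Interchange of subdifferentiation and integration.

Robust and truncated misfits need not be semiconcave. Their convex and concave parts can cancel across measurements, as in Remark 3.4. To exclude this we need a stronger hypothesis on $T$.

### 4.1. The Lusin property.

Fix a probability measure $P$ with the same null sets as $\mu$. We say that $T$ has the *Lusin property* if, for every measurable $w:\Omega\to\mathbb R^d$ and every $\epsilon>0$, there is $h\in\mathcal H$ with $P(Th\ne w)<\epsilon$. The choice of $P$ is immaterial.

The following lemma is an open mapping principle. Its iteration is the usual one in correction theorems such as Alberti's [1].

**LEMMA 4.1** (forms of the Lusin property). *The following are equivalent.*

(L) *$T$ has the Lusin property.*

(A) *For every $\epsilon>0$ there is $R$ such that, for every measurable $w$ with $|w|\le1$ and every $\eta>0$, some $h$ with $\|h\|\le R$ satisfies $P(|Th-w|>\eta)<\epsilon$.*

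(O) *If $w_j\to0$ in $P$-measure, then there are $h_j\to0$ with $P(Th_j\ne w_j)\to0$.*

*Proof.* (L)⇒(A). Let $W_N$ be the set of $w\in L^\infty(\Omega;\mathbb R^d)$ such that $P(Th\ne w)<\epsilon/2$ for some $\|h\|\le N$. These sets cover $L^\infty$. By Baire's theorem, the closure of some $W_N$ contains a closed ball, with center $w_0$ and radius $r>0$.

Given $|w|\le1$ and $\eta>0$, choose elements of $W_N$ within $r\eta/2$ of $w_0+rw$ and of $w_0$. Let $h'$ and $h''$ be the associated vectors. Then $h=(h'-h'')/r$ satisfies (A) with $R=2N/r$.

(A)⇒(O). Fix $\epsilon>0$. For $i\ge1$, let $R_i\ge1$ be a constant given by (A) for $2^{-i}\epsilon$. Put $\eta_0=1$ and $\eta_i=2^{-i}/R_{i+1}$. Given $|w|\le1$, set $r_0=w$.

Suppose that $|r_{i-1}|\le\eta_{i-1}$. By (A) and scaling, choose $g_i$ with $\|g_i\|\le R_i\eta_{i-1}$ such that $D_i=\{|Tg_i-r_{i-1}|>\eta_i\}$ has $P(D_i)<2^{-i}\epsilon$. Then set $r_i=1_{\Omega\setminus D_i}(r_{i-1}-Tg_i)$, so that $|r_i|\le\eta_i$. The sum $h=\sum_ig_i$ has norm at most $R_1+1$, and $Th=w$ almost everywhere off $\bigcup_iD_i$. Thus $P(Th\ne w)<\epsilon$.

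Now let $w_j\to0$ in measure and put $\delta=\epsilon/(R_1+1)$. For large $j$ we have $P(|w_j|>\delta)<\epsilon$. Apply the construction to $\delta^{-1}1_{\{|w_j|\le\delta\}}w_j$ and multiply by $\delta$. This gives $h$ with $\|h\|\le\epsilon$ and $P(Th\ne w_j)<2\epsilon$. Hence $\inf_h\{\|h\|+P(Th\ne w_j)\}\to0$, which is (O).

(O)⇒(L). Apply (O) to $w_j=w/j$ and rescale. ∎

**THEOREM 4.2** (transfer of subgradients). *The following are equivalent.*

(a) *$T$ has the Lusin property.*

(b) *Whenever $f_j$ are admissible with the same $k$ and $c$, $u\in\mathcal H$, $v_j\to Tu$ in $L^2$, and $\xi_j\in\mathcal S(\widehat\partial f_j(\cdot,v_j(\cdot)))$, there are $u_j\to u$ and $\zeta_j\in\widehat\partial J_{f_j}(u_j)$ with $\|\zeta_j-T^*\xi_j\|\to0$.*

*If these conditions hold and $\mu$ is nonatomic, then for every admissible $f$ and every $u$,*
$$\partial J_f(u)=\overline\partial J_f(u)=T^*\mathcal S\big(\overline\partial f(\cdot,Tu(\cdot))\big). \tag{16}$$

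*Proof.* (a)⇒(b). By (O), there are $u_j'\to u$ such that $D_j=\{Tu_j'\ne v_j\}$ satisfies $P(D_j)\to0$. Fix $j$. For $h\in\mathcal H$ put
$$r_h=\frac{\big[f_j(\cdot,v_j+Th)-f_j(\cdot,v_j)-(\xi_j,Th)\big]^-}{|Th|},$$
where $t^-=\max\{-t,0\}$ and $r_h=0$ wherever $Th=0$. By (11),
$$0\le r_h\le2k+4c|v_j|+c|Th|.$$
Every sequence $h\to0$ has a subsequence along which $Th$ tends to zero almost everywhere and is dominated in $L^2$. Along it, $r_h\to0$ almost everywhere, by the choice of $\xi_j$. Thus $\|r_h\|\to0$ as $h\to0$.

Off $D_j$ we have $Tu_j'=v_j$, and we use $r_h$. On $D_j$ we use (11) and the bound $|\xi_j|\le k+2c|v_j|$. The Cauchy–Schwarz inequality then gives
$$J_{f_j}(u_j'+h)-J_{f_j}(u_j')-\langle T^*\xi_j,h\rangle\ge-\epsilon_j\|h\|-o(\|h\|),$$
where
$$\epsilon_j=2\|T\|\,\big\|1_{D_j}\big(k+c|Tu_j'|+c|v_j|\big)\big\|.$$
The functions $k+c|Tu_j'|+c|v_j|$ converge in $L^2$ and $P(D_j)\to0$, so $\epsilon_j\to0$.

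The function $J_{f_j}-\langle T^*\xi_j,\cdot\rangle+(\epsilon_j+1/j)\|\cdot-u_j'\|$ has a local minimum at $u_j'$. By (F3), there are $u_j$ and $\zeta_j\in\widehat\partial J_{f_j}(u_j)$ with $\|u_j-u_j'\|\le1/j$ and $\|\zeta_j-T^*\xi_j\|\le\epsilon_j+2/j$.

(b)⇒(a). Suppose that (A) fails for some $\epsilon>0$. Taking $R=j$ and dividing by $j$, we obtain $w_j$ with $|w_j|\le1/j$ and $\eta_j>0$ such that

$$P(|Th-w_j|>\eta_j)\ge\epsilon\quad\text{whenever }\|h\|\le1. \tag{17}$$

Choose $\Omega_0$ with $\mu(\Omega_0)<\infty$ and $P(\Omega\setminus\Omega_0)<\epsilon/2$. Choose $h_0$ with $Th_0\ne0$ almost everywhere. Such a vector exists because $\mathcal R\ne\emptyset$ for a strictly positive $\psi\in L^2$. Set
$$v_j=1_{\Omega_0}w_j,\qquad f_j(x,y)=1_{\Omega_0}(x)\min\{|y-v_j(x)|,\eta_j\},\qquad\xi_j=\xi=1_{\Omega_0}\operatorname{sgn}Th_0.$$
These satisfy the hypotheses of (b) with $u=0$, $k=1_{\Omega_0}$, and $c=0$.

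Let $\|u'\|\le1$ and $\zeta\in\widehat\partial J_{f_j}(u')$. By (17), the set $D=\{x\in\Omega_0:|Tu'-v_j|>\eta_j\}$ has $P(D)\ge\epsilon/2$. By Lemma 3.5, $\zeta=T^*\xi'$ with $|\xi'|\le1_{\Omega_0\setminus D}$. Consequently,
$$\langle T^*\xi-\zeta,h_0\rangle\ge\int_D|Th_0|\,d\mu\ge\kappa>0.$$
Here $\kappa$ can be chosen independently of $j$ and $u'$, because $P$ is absolutely continuous with respect to $|Th_0|\,\mu$. This contradicts (b).

It remains to prove (16). Let $\xi\in\mathcal S(\partial f(\cdot,Tu(\cdot)))$, and fix a strictly positive $\rho\in L^2(\Omega;\mathbb R)$. For each $j$, the multifunction
$$x\mapsto\big\{(y,\eta):\eta\in\widehat\partial f(x,y),\ |y-Tu(x)|+|\eta-\xi(x)|\le\rho(x)/j\big\}$$
has nonempty values. Its graph is product measurable. Indeed, $\eta\in\widehat\partial f(x,y)$ means that for each $i\in\mathbb N$ there is $l\in\mathbb N$ such that
$$f(x,y+z)-f(x,y)-(\eta,z)\ge-|z|/i\quad\text{for all rational }z\text{ with }|z|<1/l.$$

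By (M1) we obtain $v_j\to Tu$ and $\xi_j\to\xi$ in $L^2$ with $\xi_j\in\mathcal S(\widehat\partial f(\cdot,v_j(\cdot)))$. Property (b) with $f_j=f$ gives $T^*\xi\in\partial J_f(u)$. Since $\partial J_f(u)$ is weakly closed, (M2) and Lemma 3.5 yield
$$\mathcal D_f(u)\subset\partial J_f(u)\subset\overline\partial J_f(u)\subset\mathcal D_f(u).\qquad∎$$

### 4.2. Application to wavefront reconstruction: Phase diversity.

In phase diversity, the field is constrained in the pupil plane and observed in the image plane through several known aberrations [12]. The operators on $L^2(\mathbb R^n;\mathbb C)$ are

$$\mathcal F_0u=u,\qquad\mathcal F_mu=\mathcal F(e^{i\theta_m}u),\quad m=1,\dots,M. \tag{18}$$

We take the $\theta_m$ to be real polynomials, which includes defocus and every finite Zernike expansion.

**THEOREM 4.3** (exact sum rule for phase diversity). *For the operators* (18) *with real polynomials $\theta_m$, the following are equivalent.*

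(a) *No difference $\theta_l-\theta_m$ with $1\le l<m\le M$ is affine.*

(b) *The operator $T=(\mathcal F_0,\dots,\mathcal F_M)$ has the Lusin property.*

(c) *For all admissible integrands $f_0,\dots,f_M$ on $\mathbb R^n\times\mathbb C$, the functional $\Phi(u)=\sum_m\int f_m(x,\mathcal F_mu(x))\,dx$ satisfies, at every $u$,*
$$\partial\Phi(u)=\overline\partial\Phi(u)=\sum_{m=0}^M\mathcal F_m^*\,\mathcal S\big(\overline\partial f_m(\cdot,\mathcal F_mu(\cdot))\big). \tag{19}$$

By (16) applied to a single unitary operator, the summands in (19) are the limiting subdifferentials of the terms of $\Phi$.

*Proof.* The implication (b)⇒(c) follows from Theorem 4.2.

(c)⇒(a). Suppose that $\theta_l(x)-\theta_m(x)=\alpha+2\pi b\cdot x$. Then $|\mathcal F_lu(\xi)|=|\mathcal F_mu(\xi-b)|$. For a positive $\psi\in L^2$, take
$$f_m(\xi,y)=\psi(\xi)|y|,\qquad f_l(\xi,y)=-\psi(\xi-b)|y|,$$
and let the other integrands be zero. Then $\Phi\equiv0$. At $u=0$, however, the right side of (19) contains $\mathcal F_m^*\mathcal S(\psi\mathbb B)\ne\{0\}$.

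(a)⇒(b). Choose $a\in\mathbb R^n\setminus\{0\}$ at which none of the leading homogeneous parts of the differences $\theta_l-\theta_m$ vanishes. Put $e_t(x)=e^{2\pi it\,a\cdot x}$. We first show that, for $l\ne m$, every ball $B$, and every $g\in L^2$,

$$\big\|1_B\,\mathcal F_l\mathcal F_m^*(e_tg)\big\|\to0\quad\text{as }|t|\to\infty. \tag{20}$$

Write $\check g=\mathcal F^*g$. If $m=0$, then $\mathcal F_l(e_tg)=(\mathcal F_lg)(\cdot-ta)$. If $l=0$, then $|\mathcal F_m^*(e_tg)|=|\check g(\cdot+ta)|$. In both cases (20) is immediate.

Now let $l,m\ge1$. The polynomial $\theta=\theta_l-\theta_m$ has degree $r\ge2$; denote its leading part by $q$. The operators applied to $g$ in (20) are contractions, so we may assume that $\check g\in C_c^\infty$. Then
$$\big|\mathcal F_l\mathcal F_m^*(e_tg)(\xi)\big|=\Big|\int e^{i\varphi(x)}\check g(x)\,dx\Big|,\qquad\varphi(x)=\theta(x-ta)-2\pi\xi\cdot x.$$
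Let $D=a\cdot\nabla$. Uniformly for $x\in\operatorname{supp}\check g$ and $\xi\in B$,
$$D\varphi=r\,q(a)(-t)^{r-1}+O(|t|^{r-2}),\qquad D^2\varphi=O(|t|^{r-2}).$$
For large $|t|$, integration by parts gives
$$\int e^{i\varphi}\check g\,dx=i\int e^{i\varphi}\,D\Big(\frac{\check g}{D\varphi}\Big)dx=O(|t|^{1-r}).$$
This proves (20).

We next verify (A) of Lemma 4.1. The device, familiar from Menshov-type correction theorems, is to multiply by a rapidly oscillating function of mean zero that equals one on most of its period.

Let $P$ be the product of the uniform measure on $\{0,\dots,M\}$ and the standard Gaussian measure $\gamma$ on $\mathbb R^n$. Given $\epsilon>0$, choose a ball $B$ with $\gamma(\mathbb R^n\setminus B)<\epsilon/3$. Choose a smooth, real, 1-periodic function $\chi$ of mean zero such that $\{s\in[0,1]:\chi(s)\ne1\}$ has measure less than $\epsilon/3$. Then
$$\chi_N(x):=\chi(Na\cdot x)=\sum_{j\ne0}c_j\,e_{jN}(x),\qquad\sum_j|c_j|<\infty,$$
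where the $c_j$ are the Fourier coefficients of $\chi$.

For measurable $w=(w_0,\dots,w_M)$ with $|w_m|\le1$, set
$$h_N=\sum_{m=0}^M\mathcal F_m^*(\chi_N1_Bw_m).$$
Then $\|h_N\|\le R:=(M+1)\|\chi\|_\infty|B|^{1/2}$, and $R$ does not depend on $w$ or $N$. By (20) and dominated convergence in $j$, for each $l$ we have
$$\big\|1_B(\mathcal F_lh_N-\chi_Nw_l)\big\|\le\sum_{m\ne l}\sum_{j\ne0}|c_j|\,\big\|1_B\mathcal F_l\mathcal F_m^*(e_{jN}1_Bw_m)\big\|\to0\quad\text{as }N\to\infty.$$
Under $\gamma$, the variable $a\cdot x$ has a density. Hence the law of $Na\cdot x$ modulo one converges in total variation to the uniform law, and $\gamma(\chi_N\ne1)<\epsilon/3$ for large $N$. For any $\eta>0$, it follows that $P(|Th_N-w|>\eta)<\epsilon$ once $N$ is large. This is (A). ∎

## 5. Concluding remarks.

Two different mechanisms make the calculus exact. For squared distances it suffices that $T$ be diffuse, and such an operator can be compact. An example is (7) with a single bounded aperture and a bounded detector. For general admissible integrands, the Lusin property takes the place of surjectivity. It is strictly stronger than diffuseness for nonatomic measures: Theorems 4.2 and 3.2 give the implication, and $T=(I,I)$ shows that the converse fails.

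The Lusin property also occurs outside optics. By Alberti's theorem [1], the gradient $\nabla:H^1(U)\to L^2(U;\mathbb R^n)$ has it for every bounded open $U\subset\mathbb R^n$. Thus (16) holds for $u\mapsto\int_Uf(x,\nabla u)\,dx$ with any admissible $f$.

For a general operator, Theorem 4.2 shows that the Lusin property is necessary for the transfer of subgradients along sequences of integrands. We do not claim that it is necessary for (16) alone. For the family (18) with polynomial aberrations it is necessary, by Theorem 4.3.

## REFERENCES

[1] G. Alberti, *A Lusin type theorem for gradients*, J. Funct. Anal., 100 (1991), pp. 110–118.

[2] E. Asplund, *Čebyšev sets in Hilbert space*, Trans. Amer. Math. Soc., 144 (1969), pp. 235–240.

[3] J. V. Burke and D. R. Luke, *Variational analysis applied to the problem of optical phase retrieval*, SIAM J. Control Optim., 42 (2003), pp. 576–595.

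[4] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer-Verlag, Berlin, 1977.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Classics Appl. Math. 5, SIAM, Philadelphia, 1990.

[6] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer-Verlag, New York, 1998.

[7] R. Correa, A. Hantoute, and P. Pérez-Aros, *Sequential and exact formulae for the subdifferential of nonconvex integral functionals*, arXiv:1803.05521, 2018.

[8] P. Evgeniev, *Decomposability of Clarke's subdifferential of integral functionals on Lebesgue spaces*, arXiv:2612.11621, 2026.

[9] E. Giner, *Clarke and limiting subdifferentials of integral functionals*, J. Convex Anal., 24 (2017), pp. 661–678.

[10] E. Giner and J.-P. Penot, *Subdifferentiation of integral functionals*, Math. Program., 168 (2018), pp. 401–431.

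[11] J. Lindenstrauss, *A short proof of Liapounoff's convexity theorem*, J. Math. Mech., 15 (1966), pp. 971–972.

[12] D. R. Luke, J. V. Burke, and R. G. Lyon, *Optical wavefront reconstruction: Theory and numerical methods*, SIAM Rev., 44 (2002), pp. 169–224.

[13] P. Mehlitz and G. Wachsmuth, *The limiting normal cone to pointwise defined sets in Lebesgue spaces*, Set-Valued Var. Anal., 26 (2018), pp. 449–467.

[14] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer-Verlag, Berlin, 2006.

[15] B. S. Mordukhovich and N. Sagara, *Subdifferentials of nonconvex integral functionals in Banach spaces with applications to stochastic dynamic programming*, J. Convex Anal., 25 (2018), pp. 643–673.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[17] W. Rudin, *Functional Analysis*, 2nd ed., McGraw–Hill, New York, 1991.
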